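\documentclass[a4paper,leqno]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\def\R{\mathbb{R}}
\def\um{u_{max}}
\def\e{\mathbf{e}}

\begin{document}

\title{Minimal time spiking under ChR2 control: a short proof of the reduction theorem for terminal singular arcs, and counterexamples for interior arcs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A theorem of Renault, Thieullen and Tr\'elat states that the minimal time spiking problem for a neuron carrying the 3-states ChR2 channel has optimal singular extremals if and only if a reduced problem has some. We prove it in a few lines for extremals that are singular on the whole time interval, or only near the final time: neither problem has any. If singular arcs ending before the final time are also counted, we show that the statement is false. Each implication then fails for a smooth conductance-based model built for the purpose. We give the exact reduction that holds on such arcs.
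\end{abstract}

\section*{Introduction}

This paper deals with singular controls in the problem of making a neuron fire as early as possible by means of light. Time optimal spiking under electrical stimulation was studied on phase models by Nabi and Moehlis (\cite{NM}). The optogenetic problem is due to Renault, Thieullen and Tr\'elat (\cite{RTT}), who couple a conductance-based model to the 3-states model of Channelrhodopsin (ChR2) of \cite{Nik}. Their main result, \cite[Theorem 1]{RTT}, compares it with a reduced problem whose control is the proportion of open channels. It asserts that one problem has optimal singular extremals exactly when the other does. Their proof, the only one we know of, applies a Goh transformation (see \cite{BC}) to reach an intermediate control system, and then removes one more variable by an optimality argument.

The word \emph{singular} has two current meanings, and the truth of the theorem depends on the choice.

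In the first meaning (\cite{BK}, \cite{BC}), the switching function vanishes along the whole extremal. This is how Lemma 1 of \cite{RTT} is stated. We prove the theorem in this sense for all models and all parameters, and also when the switching function vanishes only near the final time (Theorem \ref{main}). The proof reads the adjoint equations at the final time. It uses no Goh transformation, no intermediate system and no transfer of optimality between problems. It also shows that the equivalence holds because both sides are empty.

In the second meaning, the switching function vanishes on some subinterval. This is the version that \cite{RTT} uses to obtain bang-bang controls. \emph{We do not prove this version, because it is false} (Propositions \ref{ce1} and \ref{ce2}). On a singular arc of the complete system, the reduced switching function is a constant multiple of $e^{K_rt}$, where $K_r$ is the recovery rate of the channel (Theorem \ref{local}), and the constant need not be zero.

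Our tools are classical. Ruling out a last singular arc by transversality is a standard device (see \cite{SL} for the general methods), and the relation $\sigma+K_dp_d=0$ used below already appears in \cite{RTT}. The counterexamples use comparison for monotone systems (\cite{AS}; see \cite{SME} for minimal time). The first one also uses a logarithmic change of variable, as in the theory of convex-monotone systems (\cite{RB}), and a sufficiency argument of Mangasarian's type (\cite{Man}). Apart from elementary facts on differential equations, only the Pontryagin Maximum Principle is used without proof.

Section \ref{prelim} fixes the framework. Section \ref{red} contains the two theorems and their complete proofs. Section \ref{app} is devoted to the counterexamples and is not needed for the theorems.

\section{Preliminaries}\label{prelim}

\subsection{Conductance-based models}

A conductance-based model is a system $\dot x=f_0(x)$ in $\R^n$ of the form
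\[
C\dot x_1=\sum_i \bar g_i f_i(x)(E_i-x_1),\qquad
\dot x_l=\alpha_l(x_1)(1-x_l)-\beta_l(x_1)x_l\quad(2\le l\le n),
\]
together with an equilibrium $x_{eq}$. Here $x_1$ is the membrane potential, $C$ and the $\bar g_i$ are positive, each $f_i\geq0$ is a smooth function of its own group of gating variables $x_l$, and $\alpha_l,\beta_l$ are smooth with $\alpha_l+\beta_l\neq0$. A leakage current corresponds to a constant $f_i$, whose gate plays no role and is omitted. In Section \ref{red}, $f_0$ can be any smooth vector field.

We shall use the following well-known positivity property.

\begin{lemma}\label{pos}
Let $\dot z=B(t)z+h(t)$ on $[0,T]$, with $B$ and $h$ bounded and measurable. If the off-diagonal entries of $B$ and the entries of $h$ and $z(0)$ are nonnegative, then $z(t)\ge e^{-Nt}z(0)$ componentwise, for some constant $N$.
\end{lemma}

\begin{proof}
Choose $N$ such that $B+N\,\mathrm{Id}$ has nonnegative entries. All the Picard iterates for the equation of $e^{Nt}z$ are then at least $z(0)$.
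\end{proof}

\subsection{The Pontryagin Maximum Principle and singular arcs}

Consider the problem of steering $\dot y=F_0(y)+uF_1(y)$ in minimal time to $\{y_1=V_s\}$, from a given point outside this set, with bounded measurable controls taking values in an interval. By the Maximum Principle (\cite{Pon}), an optimal trajectory on $[0,t_f]$ admits an absolutely continuous adjoint vector $p$ and a number $p^0\le0$, not both zero, with the following properties. If $\mathcal H=\langle p,F_0+uF_1\rangle+p^0$, then almost everywhere $\dot p=-\partial\mathcal H/\partial y$, the control maximizes $\mathcal H$, and $\mathcal H=0$. Moreover
\begin{equation}\label{trans}
p(t_f)=\lambda\e_1,\qquad \lambda\ne0,
\end{equation}
where $\e_1=(1,0,\dots,0)$. (If $\lambda$ were zero, we would get $p\equiv0$ and then $p^0=0$.) We call $(y,p,p^0,u)$ an \emph{optimal extremal}. Its \emph{switching function} is $\langle p,F_1(y)\rangle$.

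\begin{definition}
A singular arc is an interval $[a,b]\subset[0,t_f]$, $a<b$, on which the switching function vanishes. It is terminal if $b=t_f$, and interior otherwise. The extremal is singular if $[0,t_f]$ is a singular arc.
\end{definition}

\section{Reduction of the ChR2-3-states controlled model}\label{red}

\subsection{The two minimal time spiking problems}

Let $K_d,K_r,\um$ and $\gamma=g_{ChR2}/C$ be positive, and set $\tilde f_1(x)=\gamma(V_{ChR2}-x_1)\e_1$. The \emph{complete system} is
\begin{equation}\label{full}
\left\{
\begin{aligned}
\dot x&=f_0(x)+o\tilde f_1(x),\\
\dot o&=uc-K_do,\qquad c:=1-o-d,\\
\dot d&=K_do-K_rd,
\end{aligned}\right.
\end{equation}
with initial point $(x_{eq},0,0)$ and control $u\in[0,\um]$. The \emph{reduced system} is
\begin{equation}\label{reduced}
\dot x=f_0(x)+o\tilde f_1(x),\qquad x(0)=x_{eq},
\end{equation}
with control $o\in\Omega$. The range $\Omega$ is not specified in \cite{RTT}, and we allow any interval. In both problems the target is $\{x_1=V_s\}$.

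Since $\dot c=-uc+K_rd$, Lemma \ref{pos} applied to $(c,o,d)$ gives $o,d\ge0$ and $c>0$. The adjoint equations of \eqref{full} are
\begin{align}
\dot p_x&=-\big(Df_0(x)+oD\tilde f_1(x)\big)^{\top}p_x,\label{px}\\
\dot p_o&=-\sigma+(u+K_d)p_o-K_dp_d,\label{po}\\
\dot p_d&=up_o+K_rp_d,\label{pd}
\end{align}
where
\[
\sigma:=\langle p_x,\tilde f_1(x)\rangle=\gamma(V_{ChR2}-x_1)p_{x_1}.
\]
The switching function of \eqref{full} is $cp_o$, which has the sign of $p_o$. The reduced system has adjoint equation \eqref{px} and switching function $\sigma$.

\subsection{The reduction theorem}

Here is Theorem 1 of \cite{RTT}, in the first meaning of the word singular and in a sharper form.

\begin{theorem}\label{main}
The spiking problem for \eqref{full} has an optimal singular extremal if and only if the spiking problem for \eqref{reduced} has one. The same holds for optimal extremals with a terminal singular arc. In fact, neither problem has an optimal extremal of either kind.
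\end{theorem}

\begin{proof}
It suffices to prove the last assertion. Suppose that an optimal extremal of one of the two problems has a singular arc $[a,t_f]$. Then $\sigma=0$ on this arc. For \eqref{reduced}, this is the definition. For \eqref{full}, we have $p_o=0$ on the arc, so $p_d=0$ by \eqref{pd} and \eqref{trans}, and so $\sigma=0$ by \eqref{po}.

Now take $t<t_f$ close to $t_f$. By \eqref{trans}, $p_{x_1}(t)\neq0$. Also $x_1(t)\ne V_{ChR2}$, by continuity if $V_s\neq V_{ChR2}$, and by minimality of $t_f$ if $V_s=V_{ChR2}$. Hence $\sigma(t)\neq0$, a contradiction.
\end{proof}

\subsection{The reduction on an arbitrary arc}

Away from the final time, nothing forces $p_d$ to vanish. The search for singular arcs can still be carried out with the adjoint equation of the reduced system, at the price of one scalar parameter.

\begin{theorem}\label{local}
Consider a trajectory of \eqref{full} and an interval $[a,b]$, $a<b$.
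\begin{itemize}
\item[i)] The solutions of \eqref{px}--\eqref{pd} on $[a,b]$ whose switching function vanishes identically are exactly the triples $(p_x,0,-\sigma/K_d)$, where $p_x$ solves \eqref{px} and
\begin{equation}\label{exp}
\sigma(t)=Ae^{K_rt}\quad\text{on $[a,b]$, for some }A\in\R.
\end{equation}
In particular, $p_x\mapsto(p_x,0,0)$ is a bijection from the solutions of \eqref{px} with $\sigma\equiv0$ onto those of these triples for which $p_d\equiv0$.
\item[ii)] If $[a,b]$ is a singular arc of an optimal extremal of \eqref{full}, then
\[
A=K_d\um\int_b^{t_f}e^{-K_rt}\max(p_o(t),0)\,dt .
\]
Thus $\sigma$ vanishes on the arc if and only if the switching function of \eqref{full} is never positive after the arc.
\end{itemize}
\end{theorem}

\begin{proof}
When $p_o\equiv0$, equations \eqref{po} and \eqref{pd} read $\sigma+K_dp_d=0$ and $\dot p_d=K_rp_d$. This is i). For ii), the maximum condition gives $up_o=\um\max(p_o,0)$. We integrate $\frac{d}{dt}(e^{-K_rt}p_d)=e^{-K_rt}up_o$ over $[b,t_f]$ and use $p_d(t_f)=0$.
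\end{proof}

\begin{remark}
In \cite{RTT}, the Goh transformation leads to the system in $(x,d)$ controlled by $o$. The variable $d$ is then dropped because it affects neither $x$ nor the target. This is legitimate for trajectories that are optimal for that intermediate system, but an optimal trajectory of \eqref{full} need not be one of them. In \eqref{full}, channels sent to the state $d$ are unavailable to a later illumination, and $A$ measures this cost.
\end{remark}

\section{Two neuron models with interior singular arcs}\label{app}

We show that neither implication of Theorem \ref{main} extends to interior arcs. In both examples we choose the optimal trajectory first and fit a conductance to it, using a gate as a clock.

We take $V_{ChR2}=1$ as the unit of potential. Fix a smooth nondecreasing function $\chi$ that is zero on $(-\infty,0]$, positive on $(0,\infty)$ and equal to $1$ on $[1/4,\infty)$. The state is $x=(v,m)$, the resting state is $(0,0)$, and the gate obeys
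\begin{equation}\label{gate}
\dot m=\chi(v)-m,
\end{equation}
which corresponds to $\alpha=\chi$ and $\beta=1-\chi$.

\begin{lemma}\label{clock}
Let $v^*$ be smooth and nondecreasing on $[0,T]$ and positive on $(0,T]$. Let $m^*$ be the corresponding solution of \eqref{gate} with $m^*(0)=0$. Then $\dot m^*>0$ on $(0,T]$. Consequently, a smooth function of $t\in[0,T]$ that is constant near $0$ is a smooth function of $m^*(t)$.
\end{lemma}

\begin{proof}
For $t>0$, $m^*(t)=\int_0^te^{s-t}\chi(v^*(s))\,ds\le(1-e^{-t})\chi(v^*(t))<\chi(v^*(t))$. So $m^*$ has a continuous inverse, which is smooth away from $0$.
\end{proof}

\subsection{A model in which only the complete problem has a singular arc}

\begin{proposition}\label{ce1}
Assume that $K_r\le K_d$ and $\um\le K_d$. There exist $\gamma>0$, $V_s\in(0,1)$ and a smooth positive nonincreasing function $k$ such that the model
\begin{equation}\label{model1}
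\dot v=-k(m)v+\gamma o(1-v),\qquad \dot m=\chi(v)-m
\end{equation}
has the following properties.
\begin{itemize}
\item[i)] The complete problem has a unique optimal control. It lies strictly between $0$ and $\um$ on an open interval, so every optimal extremal has a singular arc.
\item[ii)] For any $\Omega\subset[0,\infty)$, no optimal extremal of the reduced problem has a singular arc.
\end{itemize}
\end{proposition}

This is a conductance-based model with one type of channel: $\bar g_1=C=g_{ChR2}/\gamma$, $f_1=k$ and $E_1=0$. The assumption holds for the values $K_d=0.2$, $K_r=0.021$ and $\um=0.028$ (in $\mathrm{ms}^{-1}$) of \cite{RTT}. Note that $0\le v<1$ along every trajectory with $o\ge0$.

\begin{proof}
Assertion ii) holds for any $\gamma$, $V_s$ and $k$ of the stated kind. Indeed, \eqref{px} reads
\[
-\dot p_v=-(k(m)+\gamma o)p_v+\chi'(v)p_m,\qquad -\dot p_m=-k'(m)vp_v-p_m .
\]
Lemma \ref{pos}, applied to $p/\lambda$ in reversed time, gives $p_v/\lambda>0$. So $\sigma=\gamma(1-v)p_v$ has no zero. We prove i) in four steps.

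\medskip\noindent\emph{Step 1: the initial interval.} Set
\[
M=\begin{pmatrix}-\um-K_d&-\um\\K_d&-K_r\end{pmatrix},\qquad
\begin{pmatrix}G_1(t)\\G_2(t)\end{pmatrix}=e^{tM}\begin{pmatrix}1\\0\end{pmatrix}.
\]
As $G_1(0)=1$, $G_2(0)=0$ and $\dot G_2(0)=K_d$, we can fix $a>0$ such that $G_1,G_2\ge0$ on $[0,a]$. For any control, $(\dot o,\dot d)^\top=M(o,d)^\top+\big(\um-(\um-u)c\big)\e_1$. Hence
\begin{equation}\label{omax}
o(t)\le\um\int_0^tG_1(s)\,ds\quad\text{on }[0,a],\quad\text{with equality if $u=\um$ on $[0,a]$}.
\end{equation}

\medskip\noindent\emph{Step 2: the control and the multipliers.} Let $r(s)=(1-s)e^{-1/s}$ for $s>0$ and $r(s)=0$ for $s\le0$. Let $T=2a+L$, with $L>0$ to be chosen. On $[a,T]$, define
\[
P(t)=e^{K_dt}r\Big(\frac{t-2a}L\Big),\qquad
Q(t)=-\um\int_t^Te^{K_r(t-\tau)}P(\tau)\,d\tau,
\]
and $S=-\dot P+(\um+K_d)P-K_dQ$. Then $P\geq0$. On $[a,2a]$, $P=0$ and $S$ is a positive multiple of $e^{K_rt}$. For $t=2a+Ls$ with $s\in[0,1]$, differentiating $S$ and using $K_r\le K_d$, we get
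\[
e^{-K_dt}\dot S(t)\ \ge\ -\frac{r''(s)}{L^2}-(K_d-\um)\frac{r'(s)}L+K_dK_r\um L\int_s^1r .
\]
Since $r'(1)<0$ and $r''(1)<0$, there is $s_0<1$ such that the right-hand side is positive on $[s_0,1]$ for every $L$. It is positive on $[0,s_0]$ for $L$ large, and we fix such an $L$. Then $S>0$ and $\dot S>0$ on $[a,T]$. The function $\rho=\dot S/S$, extended by $K_r$ on $[0,a]$, is smooth and positive on $[0,T]$.

Choose a smooth control $u^*$ with $0<u^*<\um$ on $(a,2a)$ and $u^*=\um$ elsewhere. Let $(o^*,d^*)$ be its response. Then $o^*>0$ on $(0,T]$, and $\dot o^*=\um G_1\ge0$ on $[0,a]$. Since $u^*P=\um P$, we have on $[a,T]$
\begin{equation}\label{PQ}
\dot P=-S+(u^*+K_d)P-K_dQ,\qquad \dot Q=u^*P+K_rQ,\qquad P(T)=Q(T)=0 .
\end{equation}
None of these objects depends on $\gamma$.

\medskip\noindent\emph{Step 3: the neuron.} The function $\theta(v)=\int_v^1\chi(z-\frac14)\,dz$ is nonincreasing, and constant for $v\le1/4$. For $v<1$ it satisfies $0<\theta(v)\le1-v$, with equality on the right if $v\ge1/2$. Define $v^*$ on $[0,T]$ by
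\begin{equation}\label{vstar}
\dot v^*=-\rho\,\theta(v^*)v^*+\gamma o^*(1-v^*),\qquad v^*(0)=0 .
\end{equation}
Then $0<v^*<1$ on $(0,T]$, and $\xi^*=-\log(1-v^*)$ satisfies $\dot\xi^*\ge\gamma o^*-\max\rho$. We fix $\gamma$ so large that
\[
v^*(a)\ge1/2\qquad\text{and}\qquad\dot\xi^*>|\dot\rho|/\rho\quad\text{on }[a,T].
\]
On $[0,a]$, $\rho$ is constant. Differentiating \eqref{vstar} there, we see that $\dot v^*$ solves a scalar linear equation with initial value $0$ and source $\gamma\dot o^*(1-v^*)\ge0$. So $v^*$ is nondecreasing on all of $[0,T]$.

The function $\kappa=\rho\,\theta(v^*)$ is therefore positive, constant near $0$ and nonincreasing on $[0,a]$. On $[a,T]$ it equals $\rho e^{-\xi^*}$, so $\dot\kappa<0$ there. By Lemma \ref{clock}, $\kappa=k(m^*)$ with $k$ smooth, positive and nonincreasing on $[0,m^*(T)]$. As $k$ is constant near $0$ and $k'(m^*(T))<0$, it extends to $\R$ with the same properties. Now $(v^*,m^*)$ is the response of \eqref{model1} to $u^*$. We set $V_s=v^*(T)$.

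It remains to extend the multipliers to $[0,a]$. We do so by solving \eqref{PQ} backward, together with
\begin{equation}\label{S}
\dot S=\kappa e^{\xi^*}S,
\end{equation}
an equation that already holds on $[a,T]$. On $[0,a]$ we get $0<\dot S\le K_rS$, because $\theta(v)\le1-v$. On this interval, the vector $Z=(P,Q+S/K_d)^\top$ satisfies
\[
\dot Z=-M^\top Z-\frac1{K_d}\big(0,K_rS-\dot S\big)^\top,\qquad Z(a)=0,
\]
whence $K_dP(t)=\int_t^aG_2(\tau-t)(K_rS-\dot S)(\tau)\,d\tau\ge0$. Thus $P\ge0$ on $[0,T]$, and $P=0$ wherever $u^*<\um$.

\medskip\noindent\emph{Step 4: optimality.} Let $u$ be any control on $[0,T]$, with response $(v,m,o,d)$. Put $\xi=-\log(1-v)$, and write $\delta v=v-v^*$, and likewise for the other variables. We have
\begin{align*}
\delta\dot v&=-(k(m)+\gamma o)\,\delta v-v^*\big(k(m)-k(m^*)\big)+\gamma(1-v^*)\,\delta o,\\
\delta\dot m&=\chi(v)-\chi(v^*)-\delta m .
\end{align*}
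Since $k'\le0\le\chi'$, this is a linear system in $(\delta v,\delta m)$ with nonnegative off-diagonal coefficients. On $[0,a]$, $\delta o\le0$ by \eqref{omax}, so $\delta m\le0$ by Lemma \ref{pos}. This inequality persists on $[a,T]$, where $\chi(v^*)=1$. Hence $k(m)\ge\kappa$ on $[0,T]$.

From $\dot\xi=\gamma o-k(m)(e^\xi-1)$ and \eqref{full}, we now obtain
\begin{gather*}
\delta\dot\xi\le\gamma\,\delta o-\kappa e^{\xi^*}(e^{\delta\xi}-1),\\
\delta\dot o=(u-u^*)c-(u^*+K_d)\,\delta o-u^*\delta d,\qquad
\delta\dot d=K_d\,\delta o-K_r\,\delta d .
\end{gather*}
Together with \eqref{PQ} and \eqref{S}, these relations give
\[
\frac d{dt}\big(S\,\delta\xi+\gamma P\,\delta o+\gamma Q\,\delta d\big)
\le\gamma cP(u-u^*)-\dot S\,(e^{\delta\xi}-1-\delta\xi).
\]
By Step 3, $P(u-u^*)\le0$. Integrating, we find
\[
S(T)\,\delta\xi(T)\le-\int_0^T\dot S\,(e^{\delta\xi}-1-\delta\xi)\,dt .
\]
As $\dot S>0$, the equality $v(T)=V_s$ forces $v\equiv v^*$.

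Suppose now that a control reaches $V_s$ at a time $T'\le T$. If we precede it by darkness during a time $T-T'$, it reaches $V_s$ at time $T$, so the delayed potential is $v^*$. Since $v^*>0$ on $(0,T]$, the delay is zero. Finally, $v=v^*$ gives in turn $m=m^*$, $o=o^*$, $d=d^*$, and $u=u^*$ almost everywhere. So $u^*$ is the unique optimal control. By the maximum condition, $[a,2a]$ is a singular arc of every optimal extremal.
\end{proof}

\begin{remark}
Taking $\Omega=\R$ does not restore the equivalence. Large constant controls then reach $V_s<1$ arbitrarily fast, so the reduced problem has no optimal trajectory.
\end{remark}

\subsection{A model in which only the reduced problem has a singular arc}

The opposite implication fails for a cruder reason: the light may be unable to open as many channels as the reduced problem uses.

\begin{proposition}\label{ce2}
Let $\gamma=1$, $\Omega=[0,1]$ and $V_s=3/2$. There is a smooth function $f\ge0$, with $f(0)=0$, such that for the model
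\[
\dot v=-v+f(m)(2-v)+o(1-v),\qquad\dot m=\chi(v)-m,
\]
the reduced problem has an optimal extremal with a singular arc, whereas the complete system cannot reach the target if $\um/K_d$ is small enough.
\end{proposition}

One may take $\um=1$ and $K_d$ large, so that the two problems have the same control range.

\begin{proof}
For $t\in[0,4]$, let $w(t)=(1-e^{-2t})/2$, $\eta(t)=\chi(t-1)$ and
\[
v^*=w+\eta(1-w)+\tfrac12(t-3)\chi(t-3).
\]
This function is nondecreasing, exceeds $1/4$ at $t=1$, equals $1$ on $[2,3]$, and first reaches $V_s$ at $t=4$. The function $\dot v^*+v^*-\max(1-v^*,0)$ is smooth. It equals $\dot\eta(1-w)+\eta$ on $[0,3]$ and is positive on $[3,4]$. By Lemma \ref{clock}, it can be written $f(m^*)(2-v^*)$, with $f$ smooth and nonnegative on $\R$ and zero on $(-\infty,m^*(1)]$.

Then $(v^*,m^*)$ is the response of the reduced system to the control $o^*$ equal to $1$ on $[0,2]$, to $1/2$ on $(2,3)$ and to $0$ on $[3,4]$. The function
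\[
F(v,m)=-v+f(m)(2-v)+\max(1-v,0)
\]
is decreasing in $v$. We have $\dot v^*=F(v^*,m^*)\geq0$, and every reduced trajectory satisfies $\dot v\le F(v,m)$.

Consider any reduced trajectory. On $[0,1]$, as long as $m<m^*(1)$, we have $f(m)=f(m^*)=0$, and scalar comparison gives $v\le v^*$ and $m\le m^*$. So these inequalities hold on all of $[0,1]$. The second one persists on $[1,4]$, where $\chi(v^*)=1$. Hence $m(t)=m^*(\tau(t))$ for a continuous function $\tau$ with $0\le\tau(t)\le t$.

Let $\Delta=v-v^*(\tau)$. Wherever $\Delta>0$, we have $v>0$, hence $m>0$ and $\tau>0$, and
\[
\dot\tau=\frac{\chi(v)-m}{\chi(v^*(\tau))-m}\ge1,\qquad
\dot\Delta\le F(v,m)-F(v^*(\tau),m)\,\dot\tau\le0 .
\]
Since $\Delta(0)=0$, it follows that $\Delta\le0$, and so $v\le v^*$. Thus $o^*$ is optimal, and $[2,3]$ is a singular arc.

For the complete system, $\dot o\le\um-K_do$ gives $o\le\varepsilon:=\um/K_d$. As long as $m<m^*(1)$, we then have $0\le v\le\varepsilon$ and $m\le\chi(\varepsilon)$. If $\chi(\varepsilon)<m^*(1)$, these bounds hold for all times and $\varepsilon<1/4$, so the target is never reached.
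\end{proof}

\subsection{Conclusions}

The reduction theorem holds for singular extremals and for terminal singular arcs, and fails in general for interior arcs. Our two models are artificial and not analytic. They do not disprove the bang-bang property that \cite{RTT} asserts, and observes numerically, for the FitzHugh-Nagumo, Morris-Lecar and reduced Hodgkin-Huxley models. However, excluding singular arcs of the reduced system only settles the case $A=0$ of \eqref{exp}. For those models the case $A>0$ needs a separate argument, which we do not provide.

\begin{thebibliography}{99}

\bibitem{AS} D. Angeli and E. D. Sontag. Monotone control systems. \emph{IEEE Trans. Automat. Control}, 48:1684--1698, 2003.

\bibitem{BC} B. Bonnard and M. Chyba. \emph{Singular Trajectories and their Role in Control Theory}. Springer, 2003.

\bibitem{BK} B. Bonnard and I. Kupka. Generic properties of singular trajectories. \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire}, 14:167--186, 1997.

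\bibitem{Man} O. L. Mangasarian. Sufficient conditions for the optimal control of nonlinear systems. \emph{SIAM J. Control}, 4:139--152, 1966.

\bibitem{NM} A. Nabi and J. Moehlis. Time optimal control of spiking neurons. \emph{J. Math. Biol.}, 64:981--1004, 2012.

\bibitem{Nik} K. Nikolic, N. Grossman, M. S. Grubb, J. Burrone, C. Toumazou and P. Degenaar. Photocycles of Channelrhodopsin-2. \emph{Photochem. Photobiol.}, 85:400--411, 2009.

\bibitem{Pon} L. S. Pontryagin, V. G. Boltyanskii, R. V. Gamkrelidze and E. F. Mishchenko. \emph{The Mathematical Theory of Optimal Processes}. Interscience, 1962.

\bibitem{RB} A. Rantzer and B. Bernhardsson. Control of convex-monotone systems. In \emph{Proc. 53rd IEEE Conference on Decision and Control}, 2014.

\bibitem{RTT} V. Renault, M. Thieullen and E. Tr\'elat. Minimal time spiking in various ChR2-controlled neuron models. arXiv:1607.05625, 2016; \emph{J. Math. Biol.}, 2018. Our comments and numbering refer to the arXiv version.

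\bibitem{SL} H. Sch\"attler and U. Ledzewicz. \emph{Geometric Optimal Control: Theory, Methods and Examples}. Springer, 2012.

\bibitem{SME} A. Sootla, A. Mauroy and D. Ernst. An optimal control formulation of pulse-based control using Koopman operator. arXiv:1707.08462, 2017.

\end{thebibliography}

\end{document}
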